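# Logarithmic Regret for Bidding with Unknown Private Values in Constrained First-Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser in repeated first-price auctions has to learn both the price and the causal uplift of an impression while respecting a budget or a return-on-spend (RoS) constraint. When both are linear in a $d$-dimensional context and the competing bid has Gaussian noise, Hu et al. (2026) obtain regret $\tilde O(d\sqrt T)$. We show that the expected regret in this model can be reduced to $O(d\log T)$, with or without a hard budget. Under the RoS constraint we obtain $O(\sqrt T+d\log T)$. This improves to $O(d\log T)$ when the optimal policy places some bids strictly inside the bid range. For long horizons, the expected RoS constraint holds with no violation. The constants are polynomial in the scale parameters of the instance, including the inverse noise level. Matching lower bounds show that all these rates are minimax optimal for $T\ge d^3$.

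## 1. Introduction

Display advertising is now sold mainly through first-price auctions, and campaigns are usually run under a budget or an RoS target. The value of an impression is the difference between the outcomes with and without the ad. The bidder sees only one of the two, so its bids determine both what it buys and what it learns.

Hu et al. (2026) study this problem when the uplift and the highest competing bid are linear in a common context and the bid noise is Gaussian. Their Theorems 2.8–2.10 give regret $\tilde O(d\sqrt T)$ in the unconstrained, budget and RoS settings. They regard the dependence on $T$ as optimal because of an $\Omega(\sqrt{dT})$ lower bound. That bound, due to Wen et al. (2025), is not stated for Gaussian noise of a given variance. We determine the minimax rates for such noise, and in most cases they are logarithmic.

**Challenges.** Gaussian noise makes the loss from a small estimation error quadratic. Three obstacles remain.

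1. Win probabilities can be as small as $e^{-\Theta(1/\sigma^2)}$, where $\sigma$ is the noise level, and the bidder learns almost nothing in those rounds.
2. Ordinary dual descent leaves a spending imbalance of order $\sqrt T$.
3. The RoS slack is never observed, and estimation errors enter it at first order.

**Our Contributions.** The table lists the rates for fixed scale parameters and long horizons.

| Setting | Hu et al. (2026) | This paper | Lower bound |
|---|---|---|---|
| Unconstrained | $\tilde O(d\sqrt T)$ | $O(d\log T)$ | $\Omega(d\log T)$ |
| Budget | $\tilde O(d\sqrt T)$ | $O(d\log T)$ | $\Omega(d\log T)$ |
| RoS | $\tilde O(d\sqrt T)$, violation $\tilde O(\sqrt{dT})$ | $O(\sqrt T+d\log T)$, no violation | $\Omega(\sqrt T)$ |
| RoS, interior bids | as above | $O(d\log T)$, no violation | $\Omega(d\log T)$ |

The upper bounds have three ingredients.

- **Regret proportional to information.** Near the true value, the loss of a bid and the information it yields both scale with its win probability. A few test rounds localize the value, which avoids exponential constants.
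- **A dual controller for estimated signals.** Its final imbalance is governed by the sum of the *squared* errors in its input.
- **Cancellation of propensity errors.** The first-order bias of our slack estimate is linear in the error of a least-squares fit. Its leading order is dimension-free, and it cancels in expectation when the policy converges.

### 1.1. Related Work

**Online First-price Auctions:** Badanidiyuru et al. (2023) study linear competing bids with known values. Wen et al. (2025) introduce the linear uplift model and obtain $\tilde O(d\sqrt T)$ regret for linear competing bids. The arXiv version of Hu et al. (2026) covers Lipschitz noise laws, with $\tilde O(\sqrt T)$ regret, and win/loss feedback, with $\tilde O(T^{2/3})$. We do not treat those extensions. Our use of a quadratic loss together with the Online Newton Step follows the logarithmic bounds for contextual pricing of Javanmard & Nazerzadeh (2019) and Xu & Wang (2021).

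**Online Bidding with Constraints:** Regret of order $\sqrt T$ is known for budgets (Wang et al., 2023; Fu et al., 2026) and for RoS constraints (Feng et al., 2023; Vijayan et al., 2025). In those works the value is observed before bidding or after a win. We know of no earlier logarithmic bound for constrained bidding with latent uplift.

**Online Learning with Constraints:** Spreading past deviations over the remaining horizon goes back at least to Jasin (2014). Ma et al. (2022) and Lyu (2026) obtain logarithmic regret for online allocation with observed requests. Gao et al. (2024) separate a learning phase from a decision phase. Our controller adapts these ideas to a signal that must itself be estimated. Tightening a constraint to remove violation appears in Mahdavi et al. (2012).

**Estimation:** Our centered regression loss comes from Robinson (1988), and Krishnamurthy et al. (2018) use such centering in bandits. Our test rounds combine the context-only query rule of Cesa-Bianchi et al. (2009) with the warm-up used in generalized linear bandits (Faury et al., 2022; Sawarni et al., 2024).

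## 2. Problem Formulation and Main Results

### 2.1. Notations

We write $\Pi_I$ for projection onto $I$, $u_+=\max\{u,0\}$ and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive absolute constants. A known number $L\ge3$ bounds all scale parameters. We write $a\lesssim b$ if $a\le L^Cb$, and $O_L(b)$ for a quantity whose magnitude is $\lesssim b$. Throughout, $T\ge5$.

### 2.2. Problem Formulation

In round $t$ the bidder sees a context $x_t\in\mathbb R^d$, drawn i.i.d. from an unknown law with $\|x_t\|\le1$, and bids $b_t\in[0,1]$. The highest competing bid is $m_t$. The win indicator is $W_t=\mathbb I[b_t\ge m_t]$ and the payment is $c_t=W_tb_t$. There are two potential outcomes $v_{t,0},v_{t,1}\in[0,1]$. The bidder observes $m_t$ and $Y_t=v_{t,W_t}$. For unknown $\theta_\star,\phi_\star$,
$$v_t:=\mathbb E[v_{t,1}-v_{t,0}\mid x_t]=\theta_\star^\top x_t,\qquad m_t=\mu_t+\xi_t,\quad \mu_t=\phi_\star^\top x_t .$$
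The baseline $y_t=\mathbb E[v_{t,0}\mid x_t]$ is an arbitrary function of $t$ and $x_t$.

Let $F_t$ be the CDF of $m_t$ given $x_t$, and let $q_t=F_t(b_t)$. The operator $\mathbb E_{t-1}$ conditions on all variables of earlier rounds. For a multiplier $\alpha\ge0$, define
$$J_t^\alpha(b)=F_t(b)(\alpha v_t-b),\qquad b_t^\alpha=\arg\max_{b\in[0,1]}J_t^\alpha(b),\qquad \ell_t(\alpha)=J_t^\alpha(b_t^\alpha)-J_t^\alpha(b_t).$$

### 2.3. Budget Constraint and Regret Definition

The reward is $W_t(v_{t,1}-v_{t,0}-b_t)$. With budget $B=\rho T$, play stops when a bid exceeds the remaining budget. The benchmark is the best stationary policy with expected total payment at most $B$. The regret $R_T^{\rm Bgt}$ is the benchmark's expected reward minus the bidder's. Removing the budget gives $R_T^{\rm Unc}$.

Hu et al. bound the realized regret with high probability in these two settings. We bound its expectation, since realized rewards generally fluctuate by order $\sqrt T$ even under the optimal policy.

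### 2.4. RoS Constraint

The reward is now $W_t(v_{t,1}-v_{t,0})$ and the RoS target is one. A stationary policy $\pi$ has *value* $\mathbb E[F_t(\pi(x_t))v_t]$ and *deficit* $\mathbb E[F_t(\pi(x_t))(\pi(x_t)-v_t)]$. Let $r^*$ be the largest value of a possibly randomized policy with nonpositive deficit. The regret and the signed violation are
$$R_T^{\rm RoS}=Tr^*-\mathbb E\sum_tq_tv_t,\qquad V_T=\mathbb E\sum_tq_t(b_t-v_t).$$
Let $\alpha^*$ be the smallest $\alpha\ge1$ for which the policy $b_t^\alpha$ has zero deficit. Lemma 5.1 shows that $\alpha^*$ is finite under Slater's condition and that this policy is optimal.

**Assumption 2.1** (Independence and Unconfoundedness). The tuples $(x_t,v_{t,0},v_{t,1},m_t)$ are independent over $t$, and $(v_{t,0},v_{t,1})\perp m_t\mid x_t$.

**Assumption 2.2** (Gaussian Noise). Given $x_t$, $\xi_t\sim N(0,\sigma^2)$ with $\sigma>0$ unknown.

**Assumption 2.3** (Scales). We have $\|\theta_\star\|,\|\phi_\star\|\le L$, $\ 1/L\le\sigma\le L$ and $\mathbb P(0<m_t\le1\mid x_t)\ge1/L$.

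**Assumption 2.4** (Linear Budget). $\rho\ge1/L$.

**Assumption 2.5** (Slater Condition). Some stationary policy has deficit at most $-1/L$, and $\alpha^*\le L$.

**Assumption 2.6** (Interior Bids). With probability at least $1/L$, the bid $b_t^{\alpha^*}$ lies in $[1/L,1-1/L]$ and wins.

Assumptions 2.1–2.5 are quantitative forms of the hypotheses of Hu et al. Each of their instances satisfies the relevant ones for some finite $L$. If $\|\theta_\star\|,\|\phi_\star\|,\sigma\le1$ and $\mu_t\in[0,1]$, then Assumption 2.3 holds with $L=\max\{3,1/\sigma\}$. For RoS, $L$ must also dominate $\alpha^*$, which can be much larger than $1/\sigma$. We need no context diversity.

Assumption 2.6 is additional. It holds for some $L$ exactly when $\mathbb P(0<b_t^{\alpha^*}<1)>0$.

### 2.5. Main Results

**Theorem 2.7.** *Under Assumptions 2.1–2.3, there is an algorithm with*
$$R_T^{\rm Unc}\le L^C\,d\log T .$$
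*The bound also holds for every fixed sequence of contexts.*

**Theorem 2.8.** *Under Assumptions 2.1–2.4, there is an algorithm that never exceeds the budget and has*
$$R_T^{\rm Bgt}\le L^C\,d\log T .$$

**Theorem 2.9.** *Suppose Assumptions 2.1–2.3 and 2.5 hold.*

*(a) There is an algorithm with $\max\{R_T^{\rm RoS},V_T\}\le L^C(\sqrt T+d\log T)$.*

*(b) If Assumption 2.6 also holds, there is an algorithm with $\max\{R_T^{\rm RoS},V_T\}\le L^Cd\log T$.*

*Both algorithms satisfy $V_T\le0$ whenever $T\ge L^Cd\log T$.*

**Theorem 2.10.** *Let $d\ge2$, and let $L$ exceed a suitable absolute constant. For every algorithm:*

*(a) In each of the settings of Theorems 2.7, 2.8 (with $B=T$) and 2.9(b), some instance forces regret at least $c\,d\log(1+T/d^2)$.*

*(b) In the setting of Theorem 2.9(a), some instance forces regret at least $c\sqrt T$.*

*In the RoS settings, these are bounds on $\max\{R_T^{\rm RoS},V_T\}$.*

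For fixed $L$ and $T\ge d^3$, the minimax rate is therefore $\Theta(\sqrt T)$ for general RoS instances and $\Theta(d\log T)$ in the other three settings. In particular, Assumption 2.6 cannot be dropped from Theorem 2.9(b). We have not optimized the exponent $C$, so $\sqrt T$ bounds may remain preferable when $L$ is large relative to $T$.

## 3. Estimating the Competing Bid Distribution

A *market* is a pair $p=(\mu,s)$ in $\mathcal P=[-2L,2L]\times[1/(4L^2),4L^2]$. It has CDF $F_p(b)=\Phi((b-\mu)/\sqrt s)$ and density $f_p$, where $\Phi$ is the standard normal CDF. The true market is $p_t=(\mu_t,\sigma^2)$.

**Algorithm 1** (Market Estimation)

1. Set $\Sigma_t=T^{-1}I+\sum_{i<t}x_ix_i^\top$ and $\tilde\mu_t=x_t^\top\Sigma_t^{-1}\sum_{i<t}x_im_i$.
2. If $t<2d+2$, set $\tilde s_t=1$. Otherwise let $\tilde s_t$ be the ordinary least-squares residual sum of squares of $(x_i,m_i)_{i<t}$, divided by $t-1-\operatorname{rank}(x_1,\dots,x_{t-1})$.
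3. Return $\hat p_t=(\hat\mu_t,\hat s_t)=\Pi_{\mathcal P}(\tilde\mu_t,\tilde s_t)$.

The small regularizer makes the bias as small as the mean squared error. Write $X=(x_1,\dots,x_T)$.

**Lemma 3.1** (Risk and Bias). *For every $X$,*
$$\sum_t\mathbb E\big[\|\hat p_t-p_t\|^2\mid X\big]+\sum_t\big\|\mathbb E[\hat p_t-p_t\mid X]\big\|\lesssim d\log T .$$

Averaging the error over a fresh context removes the dimension from its leading term.

**Lemma 3.2** (Averaged Error). *For deterministic functions $\chi_t:\mathbb R^d\to[-1,1]^2$,*
$$\sum_t\mathbb E\,\Big|\mathbb E_{t-1}\big[\chi_t(x_t)^\top(\hat p_t-p_t)\big]\Big|\lesssim\sqrt T+d\log T .$$

Both lemmas are proved in Appendix A.

## 4. The Primal-dual Framework and the Budget Constrained/Unconstrained Setting

The dual routine chooses a multiplier $\alpha_t$, and the primal routine tries to bid $b_t^{\alpha_t}$. Appendix B proves the three auxiliary results of this section.

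Define
$$\beta(u,p)=\arg\max_{b\in[0,1]}F_p(b)(u-b),\qquad \psi_p(b)=b+F_p(b)/f_p(b),$$
so that $b_t^\alpha=\beta(\alpha v_t,p_t)$.

**Lemma 4.1** (The Bid Map). *We have $\psi_p'\ge1$ and $\beta(u,p)=\Pi_{[0,1]}\psi_p^{-1}(u)\le u_+$. For $|u|\le2L$, $p\in\mathcal P$ and $b\in[0,1]$:*

*(a) The first and second partial derivatives of $F_p(b)$ in $(b,p)$ are $O_L\big(F_p(b)(1-F_p(b))\big)$.*

*(b) $\beta$ is $O_L(1)$-Lipschitz, and $\partial_u\beta\gtrsim1$ wherever $0<\beta<1$.*

*(c) $1-F_t(\beta(u,p_t))\gtrsim1$.*

By (a), $\log F$ and $\log(1-F)$ are $O_L(1)$-Lipschitz. We may therefore fix $\eta$ and $\omega$, each of the form $L^{-C}$, with the following property.

> **(★)** Let $|u|,|u'|\le 2L$, $p'\in\mathcal P$ and $|u-u'|+\|p_t-p'\|\le\eta$. Let $b$ range between $\beta(u,p_t)$ and $\beta(u',p')$, and let $p$ range over the segment $[p_t,p']$. Then $F_p(b)$ and $1-F_p(b)$ each vary by a factor of at most $2$, and $1-F_p(b)\ge\omega$.

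Set $\eta_1=\eta/(16L)$ and $\kappa=\eta_1^2/((L+4)^2\log T)$.

**Algorithm 2** (Primal Oracle). Start with $S=\emptyset$. In round $t$, receive $\alpha_t\in[0,2L]$, which depends only on earlier rounds.

1. Compute $\hat p_t$ and $A_t=(\log T)I+\sum_{i\in S}x_ix_i^\top$.
2. If $\|x_t\|^2_{A_t^{-1}}>\kappa$, this is a *test round*. Bid $0$ or $1$ by a fair coin. If $0<m_t\le1$, add $t$ to $S$ and record $Z_t=2(2b_t-1)Y_t$.
3. Otherwise set $\bar v_t=x_t^\top A_t^{-1}\sum_{i\in S}x_iZ_i$ and
$$\hat v_t=\Pi_{[-1,1]}\Pi_{[\bar v_t-\eta_1,\bar v_t+\eta_1]}(\theta_t^\top x_t),\qquad b_t=\beta(\alpha_t\hat v_t,\hat p_t).$$
4. Set $\hat q_t=F_{\hat p_t}(b_t)$. In a non-test round, update $\theta_t$ by the Online Newton Step on $\{\|\theta\|\le L\}$ with loss $\big(Y_t-(W_t-\hat q_t)\theta^\top x_t\big)^2$.

Call round $t$ *good* if it is not a test round, $|\bar v_t-v_t|\le\eta_1$ and $\|\hat p_t-p_t\|\le\eta/4$. Put
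$$\varepsilon_t=\begin{cases}q_t(\hat v_t-v_t)^2+\|\hat p_t-p_t\|^2&\text{if } t \text{ is good},\\ 1&\text{otherwise.}\end{cases}$$

**Proposition 4.2** (Primal Guarantee). *We have $\mathbb E\sum_t\varepsilon_t\lesssim d\log T$. Moreover, for every $\alpha\in[0,2L]$ and every function $\chi$ with $|\chi'|\lesssim F_t$ on $[0,1]$,*
$$\ell_t(\alpha)+|\chi(b_t)-\chi(b_t^\alpha)|^2\lesssim\varepsilon_t+(\alpha_t-\alpha)^2 .\tag{1}$$
*The contexts need not be identically distributed.*

*Proof of Theorem 2.7.* Take $\alpha_t=1$. Then $R_T^{\rm Unc}=\mathbb E\sum_t\ell_t(1)\lesssim d\log T$. ∎

The dual routine picks $a_t$ in an interval $I$ and then receives a signal $g_t$ that measures overspending. Let $T_1=\lceil T/2\rceil$, $n_t=T+1-t$ and $D_t=\sum_{i<t}g_i$.

**Algorithm 3** (Dual Controller with Parameters $I,h$)

1. Start anywhere in $I$. For $t<T_1$, set $a_{t+1}=\Pi_I\big(a_t-2g_t/(ht)\big)$.
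2. Let $\tilde a$ be the average of $a_1,\dots,a_{T_1}$, projected onto $\{a:[a-h,a+h]\subseteq I\}$.
3. For $t>T_1$, set $a_t=\Pi_I\big(\tilde a-4D_t/(hn_t)\big)$.

**Lemma 4.3** (Dual Guarantee). *Suppose $h\le1$ and $|I|,|g_t|,1/h\lesssim1$. Let $H$ be $O_L(1)$-Lipschitz on $I$, with $H(a^*)=0$, $[a^*-h,a^*+h]\subseteq I$ and*
$$(a-a^*)H(a)\ge h(a-a^*)^2\qquad(a\in I).\tag{2}$$
*Put $e_t=\mathbb E_{t-1}g_t-H(a_t)$ and $M=\log T+\mathbb E\sum_te_t^2$. Then*
$$\mathbb E\sum_t(a_t-a^*)^2+\mathbb E|D_{T+1}|+\sum_{t>T_1}\mathbb P(D_t\ge hn_t)\lesssim M .$$

*Proof of Theorem 2.8.* If $\rho\ge1$, the budget is vacuous and Theorem 2.7 applies. Otherwise run Algorithms 2 and 3 with
$$I=[0,3],\qquad\alpha_t=\min\{a_t,1\},\qquad g_t=c_t+(a_t-1)_+-\rho .$$
The term $(a_t-1)_+$ is a fictitious payment that lets us treat binding and slack budgets together. Once less than one unit of budget remains, bid $0$. We analyze the virtual run that ignores this last rule, and then bound the difference.

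**Step 1: The controller applies.** Let
$$G(a)=\mathbb E\big[b_t^{\min\{a,1\}}F_t(b_t^{\min\{a,1\}})\big]+(a-1)_+,\qquad H=G-\rho .$$
By Lemma 4.1, $G$ is nondecreasing and $O_L(1)$-Lipschitz, and $G(a)\le a$. Also $G(2)\ge1$. So $H$ has a zero $a^*\in[\rho,2]$.

If $u\le1$ and $\beta=\beta(u,p_t)>0$, then $\beta<\psi_{p_t}(\beta)\le u\le1$. Lemma 4.1(b) gives
$$u\,\partial_u[\beta F_t(\beta)]\ge\beta F_t(\beta)\,\partial_u\beta\ge\nu\beta F_t(\beta)$$
for some $\nu=L^{-C}$. Hence $aG'(a)\ge\nu G(a)$ almost everywhere on $[0,1]$. The same holds on $[1,3]$, where $aG'(a)=a\ge G(a)$.

For $a>a^*$ this gives $G'(a)\ge\nu\rho/3$. For $a<a^*$ it gives
$$G(a)\le\rho(a/a^*)^\nu\le\rho-\nu\rho(a^*-a)/2 .$$
So (2) holds with $h=\nu/(3L)$, and $[a^*-h,a^*+h]\subseteq I$.

Apply (1) with $\alpha=\alpha_t$ and $\chi(b)=bF_t(b)$. By Jensen's inequality, $e_t^2\lesssim\mathbb E_{t-1}\varepsilon_t$. Thus $M\lesssim d\log T$.

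**Step 2: Regret of the virtual run.** Put $\bar\alpha=\min\{a^*,1\}\ge1/L$ and $\bar\lambda=1/\bar\alpha-1$. For every bid $b$,
$$F_t(b)(v_t-b)=J_t^{\bar\alpha}(b)/\bar\alpha+\bar\lambda\, bF_t(b).$$
The benchmark spends at most $\rho T$ in expectation. So the virtual regret is at most
$$\frac1{\bar\alpha}\mathbb E\sum_t\ell_t(\bar\alpha)+\bar\lambda\Big(\rho T-\mathbb E\sum_tc_t\Big)=\frac1{\bar\alpha}\mathbb E\sum_t\ell_t(\bar\alpha)-\bar\lambda\,\mathbb ED_{T+1}+\bar\lambda\,\mathbb E\sum_t(a_t-1)_+ .$$
We have $|\alpha_t-\bar\alpha|\le|a_t-a^*|$ and
$$\bar\lambda(a_t-1)_+\le L(1-a^*)_+(a_t-1)_+\le L(a_t-a^*)^2 .$$
All three terms are therefore $O_L(d\log T)$, by Proposition 4.2 and Lemma 4.3.

**Step 3: Exhaustion.** Call $t$ *short* if the virtual run has $\sum_{i<t}c_i>B-1$. In a short round with $n_t\ge2L$, we have $D_t>\rho n_t-1\ge hn_t$. By Lemma 4.3, the expected number of short rounds after $T_1$ is $\lesssim M$.

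Short rounds form a final segment of the horizon, and $T-T_1\ge T/3$. So their total number is at most three times the number after $T_1$. The real and virtual runs agree in all other rounds, and their rewards differ by at most $3$ in a short round. ∎

## 5. Bidding under the RoS Constraint and the Cancellation of Propensity Errors

In this section $H(\alpha)$ denotes the deficit of the policy $b_t^\alpha$. All proofs are in Appendix C.

**Lemma 5.1** (The Optimal Multiplier). *Suppose some policy has deficit at most $-1/L$. Then $H$ is continuous and nondecreasing on $[1,\infty)$, $\ 1+1/L\le\alpha^*<\infty$, and the policy $b_t^{\alpha^*}$ is optimal. Every algorithm satisfies*
$$(\alpha^*-1)R_T^{\rm RoS}+V_T=\mathbb E\sum_t\ell_t(\alpha^*)\ge0 .\tag{3}$$
*Under Assumptions 2.5 and 2.6, $H$ satisfies the hypotheses of Lemma 4.3 on $I=[1,2L]$, with $a^*=\alpha^*$ and some $h=L^{-C}$.*

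We estimate the unobserved deficit, plus a safety margin $\gamma\in[0,1]$, by
$$g_t=\gamma+c_t-\frac{Y_t(W_t-\hat q_t)}{\max\{1-\hat q_t,\omega\}} .\tag{4}$$
Only the probability of losing appears in the denominator, so small win probabilities do no harm. Define
$$k_t(b)=\nabla_p\log(1-F_p(b))\big|_{p=p_t},\qquad N_t(\alpha)=y_t\,k_t(b_t^\alpha)^\top(\hat p_t-p_t).$$

**Lemma 5.2** (Bias of the Deficit Estimate). *Let $\mathcal G_t$ consist of the earlier rounds, $x_t$ and $b_t$. For all $\alpha\in[0,2L]$,*
$$\mathbb E[g_t\mid\mathcal G_t]=\gamma+q_t(b_t-v_t)-N_t(\alpha)+O_L\big(\varepsilon_t+(\alpha_t-\alpha)^2\big).\tag{5}$$
*Moreover,*
$$\Big|\mathbb E\sum_tN_t(\alpha^*)\Big|\lesssim d\log T,\qquad\mathbb E\sum_t\big|\mathbb E_{t-1}N_t(\alpha_t)\big|\lesssim\sqrt T+d\log T .\tag{6}$$

Both algorithms of Theorem 2.9 use Algorithm 2 and the signal (4).

- **Part (a).** Start from $\lambda_1=1$. Set $\alpha_t=1+1/\lambda_t$ and $\lambda_{t+1}=\Pi_{[1/L,2L]}(\lambda_t+g_t/\sqrt T)$.
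- **Part (b).** Take $\alpha_t=a_t$ from Algorithm 3, with $I$ and $h$ as in Lemma 5.1.

In each case, $\gamma$ is of the order of the regret bound divided by $T$.

## Conclusion and Perspective

With Gaussian competing bids, learning the uplift, learning the market and pacing a budget together cost $\Theta(d\log T)$. An expected RoS constraint has the same cost when some optimal bids are interior. When all optimal bids lie at the ends of the bid range, the worst-case cost is $\Theta(\sqrt T)$. The sharp dependence on $\sigma$ and $\alpha^*$ is left open.

## Impact Statement

This work is theoretical. Its RoS guarantee holds in expectation and does not protect each individual campaign from a shortfall.

## A. Proofs of Section 3

### A.1. Proof of Lemma 3.1

Condition on $X$. Each coordinate of $p_t$ is at distance $\gtrsim1$ from the ends of its range in $\mathcal P$. So projecting an estimate with error $e$ does not increase $|e|$, and it moves the estimate by $O_L(e^2)$.

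**Variance.** For $t\ge2d+2$, $\tilde s_t$ is distributed as $\sigma^2\chi^2_n/n$ with $n\ge t/2$. It is unbiased and has variance $O_L(1/t)$. Hence both the bias and the mean squared error of $\hat s_t$ are $O_L(1/t)$. The earlier rounds contribute $O_L(d)$.

**Mean.** Put $l_t=x_t^\top\Sigma_t^{-1}x_t$, $\ \bar l_t=l_t/(1+l_t)$ and $\zeta_t=\Sigma_t^{-1}\sum_{i<t}x_i\xi_i$. The vector $\zeta_t$ is centered, with covariance at most $\sigma^2\Sigma_t^{-1}$. We have
$$\tilde\mu_t-\mu_t=x_t^\top\zeta_t-T^{-1}x_t^\top\Sigma_t^{-1}\phi_\star .$$
Since $\Sigma_t^{-1}\preceq TI$, the last term has magnitude at most $L\sqrt{l_t/T}$. So the mean squared error of $\hat\mu_t$ is $\lesssim\min\{1,l_t\}\le2\bar l_t$. We also claim that
$$\hat\mu_t-\mu_t=\frac{x_t^\top\zeta_t}{1+l_t}+\varrho_t,\qquad\mathbb E\big[|\varrho_t|\mid X\big]\lesssim\bar l_t+\frac1T .\tag{7}$$
If $l_t\ge1$, the left side and the fraction both have expected magnitude $O_L(1)$, while $\bar l_t\ge1/2$. If $l_t<1$, take expectations in
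$$|\varrho_t|\le L\sqrt{l_t/T}+O_L\big((\tilde\mu_t-\mu_t)^2\big)+\bar l_t\,|x_t^\top\zeta_t| .$$
This proves (7), and so the bias of $\hat\mu_t$ is $\lesssim\bar l_t+1/T$. Finally,
$$\sum_t\bar l_t\le\sum_t\log(1+l_t)=\log\frac{\det\Sigma_{T+1}}{\det\Sigma_1}\le d\log(1+T^2).\qquad∎$$

### A.2. Proof of Lemma 3.2

The variance coordinate contributes at most $\sum_t\mathbb E|\hat s_t-\sigma^2|\lesssim d+\sqrt T$. The remainders in (7) contribute $O_L(d\log T)$.

Fix $t$, and let $\chi$ be the first coordinate of $\chi_t$. It remains to bound $\mathbb E|w^\top\zeta_t|$, where $w=\mathbb E_{t-1}[\chi(x_t)x_t/(1+l_t)]$ depends only on past contexts.

Let $x_{t+1}$ be one more independent context. Put $l'=x_{t+1}^\top\Sigma_t^{-1}x_{t+1}$ and $K=x_t^\top\Sigma_t^{-1}x_{t+1}$. Then
$$\mathbb E(w^\top\zeta_t)^2\le\sigma^2\,\mathbb E\big[w^\top\Sigma_t^{-1}w\big]=\sigma^2\,\mathbb E\,\frac{\chi(x_t)\chi(x_{t+1})K}{(1+l_t)(1+l')} .$$
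Define the $(t+1)\times(t+1)$ matrix $P_{ij}=x_i^\top\Sigma_{t+2}^{-1}x_j$. It satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le d$. By Woodbury's identity,
$$P_{t,t+1}=\frac K{(1+l_t)(1+l')-K^2}.$$
Since $K^2\le l_tl'$,
$$\Big|\frac K{(1+l_t)(1+l')}-P_{t,t+1}\Big|=\frac{|P_{t,t+1}|\,K^2}{(1+l_t)(1+l')}\le|P_{t,t+1}|\,\bar l_t .$$
Exchangeability of the contexts gives three bounds:
$$\mathbb E\big[\chi(x_t)\chi(x_{t+1})P_{t,t+1}\big]=\frac{\mathbb E\sum_{i\ne j}\chi(x_i)\chi(x_j)P_{ij}}{t(t+1)}\le\frac1t,$$
$$\mathbb EP_{t,t+1}^2\le\frac{\mathbb E\operatorname{tr}P^2}{t(t+1)}\le\frac d{t^2},\qquad\mathbb E\bar l_t^{\,2}\le\mathbb E\bar l_t=\mathbb E\,x_t^\top\Sigma_{t+1}^{-1}x_t\le\frac dt .$$
By Cauchy–Schwarz, $\mathbb E(w^\top\zeta_t)^2\le\sigma^2(t^{-1}+d\,t^{-3/2})$. The square roots sum to $O_L(\sqrt T+\sqrt d\,T^{1/4})=O_L(\sqrt T+d)$. ∎

## B. Proof Details of Section 4

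### B.1. Proof of Lemma 4.1

Let $z=(b-\mu)/\sqrt s$ and
$$Q(z)=\frac{\Phi(z)}{\Phi'(z)}=\int_0^\infty e^{zr-r^2/2}\,dr .$$
Then $Q>0$ and $Q'=1+zQ>0$. So $\psi_p(b)=b+\sqrt s\,Q(z)$ exceeds $b$ and has derivative $1+Q'(z)>1$. The identity
$$\partial_b[F_p(b)(u-b)]=f_p(b)\,(u-\psi_p(b))\tag{8}$$
gives the formula for $\beta$ and the bound $\beta\le u_+$.

(a) Restricting the integral to $r\le1/(1+|z|)$ gives $Q(z)\ge1/(e(1+|z|))$. Applying this at $\pm z$ gives
$$\Phi'(z)\le2e(1+|z|)\,\Phi(z)(1-\Phi(z)).$$
Now use $\Phi''=-z\Phi'$, together with the fact that $z$ and its first two derivatives in $(b,p)$ are $O_L(1)$.

(b) Where $0<\beta<1$, we have $Q(z)=(u-\beta)/\sqrt s\lesssim1$, and hence $Q'(z)\lesssim1$. So $1\le\psi_p'\lesssim1$ and $\|\nabla_p\psi_p\|\lesssim1$ there. Implicit differentiation gives $\partial_u\beta\gtrsim1$ and $\|\nabla\beta\|\lesssim1$. Along any segment, $\beta$ is a clipped smooth function, and its derivative vanishes almost everywhere on the clipped part. The Lipschitz bound follows.

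(c) If $\beta=0$, Assumption 2.3 gives $1-F_t(0)\ge1/L$. If $\beta>0$, then $\psi_{p_t}(\beta)\le u\le2L$. So $F_t(\beta)\le2Lf_{p_t}(\beta)\lesssim F_t(\beta)(1-F_t(\beta))$ by (a). ∎

### B.2. Proof of Proposition 4.2

**Step 1: Few test rounds.** Let $n$ be the final size of $S$. Each addition to $S$ multiplies $\det A_t$ by at least $1+\kappa$. Hence
$$n\kappa/2\le n\log(1+\kappa)\le d\log\Big(1+\frac n{d\log T}\Big)\le\sqrt{dn/\log T}.$$
So $n\le4d/(\kappa^2\log T)\lesssim d\log T$. A test round joins $S$ with conditional probability at least $1/L$. The expected number of test rounds is therefore $\lesssim d\log T$.

**Step 2: Few rounds fail to be good.** Condition on $(x_i,m_i)_{i\le T}$. This determines the test rounds and $S$. For $i\in S$ we have $W_i=b_i$. By Assumption 2.1, the variables $Z_i\in[-2,2]$ are then independent with means $v_i$.

So $\bar v_t$ has bias at most $L\sqrt{\log T}\,\|x_t\|_{A_t^{-1}}$, and the squares of its coefficients sum to at most $\|x_t\|_{A_t^{-1}}^2$. In a non-test round, Hoeffding's inequality gives
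$$|\bar v_t-v_t|\le(L+4)\sqrt{\log T}\,\|x_t\|_{A_t^{-1}}\le\eta_1$$
with probability at least $1-2T^{-2}$. Lemma 3.1 and Markov's inequality give $\sum_t\mathbb P(\|\hat p_t-p_t\|>\eta/4)\lesssim d\log T$. Thus the expected number of rounds that are not good is $\lesssim d\log T$.

In a good round, both projection intervals contain $v_t$. Writing $\Delta_t=\theta_t^\top x_t-v_t$, we get
$$|\hat v_t-v_t|\le\min\{2\eta_1,|\Delta_t|\}.\tag{9}$$

**Step 3: Weighted value error.** We use Theorem 2 of Hazan et al. (2007). On a convex compact subset of $\mathbb R^d$ of diameter $D$, consider any sequence of at most $T$ losses that are $a$-exp-concave with gradient norm at most $G$. Then the Online Newton Step has regret $O((1/a+GD)\,d\log T)$.

Our residuals are at most $L+1$ in magnitude. So we may take $1/a=2(L+1)^2$, $G=2(L+1)$ and $D=2L$. The total excess loss over $\theta_\star$ is thus $\lesssim d\log T$ on every sample path.

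In a non-test round, condition on the past and $x_t$, and drop the index $t$. By unconfoundedness,
$$\mathbb E[Y(W-\hat q)]=q(1-\hat q)v+(q-\hat q)y,\qquad w:=\mathbb E(W-\hat q)^2=q(1-q)+(q-\hat q)^2 .\tag{10}$$
Since $y+\hat qv\in[0,1]$, the expected excess loss is
$$w\Delta^2-2\Delta(q-\hat q)(y+\hat qv)\ \ge\ \tfrac12w\Delta^2-2(q-\hat q)^2/w .$$
We claim that $(q-\hat q)^2/w\lesssim\|\hat p-p\|^2$. If $\|\hat p-p\|>\eta$, this holds because the left side is at most $1$. Otherwise (★) with $u=u'=\alpha_t\hat v_t$ and Lemma 4.1(a) give $|q-\hat q|\lesssim q(1-q)\|\hat p-p\|$, which suffices.

By Lemma 3.1, the sum of $w_t\Delta_t^2$ over non-test rounds has expectation $\lesssim d\log T$. In good rounds, (★) gives $q_t\le w_t/\omega$. Together with (9) and Step 2, this proves $\mathbb E\sum_t\varepsilon_t\lesssim d\log T$.

**Step 4: Inequality (1).** Its left side is always $O_L(1)$. So we may assume that $t$ is good and $|\alpha_t-\alpha|\le\eta/2$. Put $u=\alpha v_t$, $\hat u=\alpha_t\hat v_t$ and $r=|u-\hat u|+\|p_t-\hat p_t\|$. By (9), $r\le\eta$, so (★) applies. Also
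$$|b_t-b_t^\alpha|\lesssim r,\qquad q_tr^2\lesssim\varepsilon_t+(\alpha_t-\alpha)^2 .$$
Between the two bids, $F_t\le2q_t$. Hence $|\chi(b_t)-\chi(b_t^\alpha)|\lesssim q_tr$.

Write $J_{u,p}(b)=F_p(b)(u-b)$. Since $b_t$ maximizes $J_{\hat u,\hat p_t}$,
$$\ell_t(\alpha)\le(J_{u,p_t}-J_{\hat u,\hat p_t})(b_t^\alpha)-(J_{u,p_t}-J_{\hat u,\hat p_t})(b_t).$$
On the region in (★), the mixed derivatives $\partial_b\nabla_{u,p}J$ are $O_L(q_t)$ by Lemma 4.1(a). Thus $\ell_t(\alpha)\lesssim q_tr\,|b_t-b_t^\alpha|\lesssim q_tr^2$. ∎

### B.3. Proof of Lemma 4.3

Put $\delta_t=a_t-a^*$ and $\tilde\delta=\tilde a-a^*$.

**First half.** For $t\le T_1$, reading $\delta_{T_1+1}$ as $0$ in this display only, the update gives
$$2\delta_tg_t\le\frac{ht}2(\delta_t^2-\delta_{t+1}^2)+\frac{2g_t^2}{ht}.$$
By (2), $2\delta_t\mathbb E_{t-1}g_t\ge h\delta_t^2-e_t^2/h$. The first terms on the right sum to $\frac h2\sum_{t\le T_1}\delta_t^2$. Hence $\mathbb E\sum_{t\le T_1}\delta_t^2\lesssim M$, and by convexity $\mathbb E\tilde\delta^2\lesssim M/T$.

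Split $g_t$ into a martingale difference and $H(a_t)+e_t$. Then Cauchy–Schwarz gives
$$\mathbb ED_{T_1+1}^2\lesssim T+T\,\mathbb E\sum_{t\le T_1}(\delta_t^2+e_t^2)\lesssim TM .$$

**Second half.** For $T_1<t\le T+1$, define
$$\Psi_t(D)=\max_{a\in I}\Big\{(\tilde a-a)D-\frac{hn_t}8(a-\tilde a)^2\Big\}.$$
For $t\le T$, the maximizer at $D=D_t$ is $a_t$. Let $a_{T+1}$ be any maximizer at $t=T+1$, $D=D_{T+1}$. The objective is $(hn_t/4)$-strongly concave, so for $t\le T$,
$$\Psi_t(D_t+g_t)\le\Psi_t(D_t)+(\tilde a-a_t)g_t+\frac{2g_t^2}{hn_t}.$$
Evaluating at $a_{t+1}$ gives
$$\Psi_{t+1}(D_{t+1})\le\Psi_t(D_{t+1})+\frac h8(a_{t+1}-\tilde a)^2\le\Psi_t(D_{t+1})+\frac h4(\delta_{t+1}^2+\tilde\delta^2).$$
By (2), the Lipschitz bound on $H$ and Young's inequality,
$$\mathbb E_{t-1}[(\tilde a-a_t)g_t]=(\tilde\delta-\delta_t)(H(a_t)+e_t)\le-\frac h2\delta_t^2+O_L(\tilde\delta^2+e_t^2).$$
Sum these three inequalities over $t$. Use $\delta_{T+1}^2\lesssim1$ and $\Psi_{T_1+1}(D)\le2D^2/(h(T-T_1))$. This gives
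$$\mathbb E\Psi_{T+1}(D_{T+1})+\frac h4\,\mathbb E\sum_{T_1<t\le T}\delta_t^2\lesssim M .$$
Since $n_{T+1}=0$ and $\tilde a\pm h\in I$, we have $\Psi_{T+1}(D)\ge h|D|$.

Finally, $D_t\ge hn_t$ forces $\tilde a-a_t\ge h$. This event has probability at most $2\,\mathbb E(\delta_t^2+\tilde\delta^2)/h^2$, and these bounds sum to $O_L(M)$. ∎

## C. Proof Details of Section 5

### C.1. Proof of Lemma 5.1

Let $U(\alpha)=\mathbb EJ_t^\alpha(b_t^\alpha)$. Every policy satisfies
$$(\alpha-1)\cdot\text{value}-\text{deficit}\le U(\alpha),\tag{11}$$
with equality for $b_t^\alpha$. In particular, $H(1)=-U(1)\le-1/L$.

For a fixed context, the deficit $F_t(b_t^\alpha)(b_t^\alpha-v_t)$ is locally Lipschitz in $\alpha$, and it is constant while the bid is clipped. At an interior bid, $\psi_{p_t}(b_t^\alpha)=\alpha v_t$, so its derivative is
$$(\alpha-1)\,v_t^2\,f_{p_t}(b_t^\alpha)\,\partial_u\beta(\alpha v_t,p_t)\ge0 .\tag{12}$$
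Thus $H$ is continuous and nondecreasing on $[1,\infty)$. As $\alpha\to\infty$, it tends to
$$\mathbb E\big[\mathbb I[v_t>0]F_t(1)(1-v_t)+\mathbb I[v_t<0]F_t(0)|v_t|\big].$$
This limit is positive unless $v_t\in\{0,1\}$ almost surely. In that case $H(\alpha)=0$ for $\alpha\ge\max_{p\in\mathcal P}\psi_p(1)$. Either way, $\alpha^*$ is finite.

By (11), $b_t^{\alpha^*}$ is optimal and $U(\alpha^*)=(\alpha^*-1)r^*$. This gives (3). The Slater policy has nonnegative value, so $U(\alpha^*)\ge1/L$. Since $r^*\le1$, we get $\alpha^*-1\ge1/L$.

Now suppose Assumptions 2.5 and 2.6 hold. By Lemma 4.1, $H$ is $O_L(1)$-Lipschitz on $[1,2L]$. Consider a context with $b_t^{\alpha^*}\in[1/L,1-1/L]$. It has $v_t\ge L^{-2}$. For some $h_0=L^{-C}$ and all $|\alpha-\alpha^*|\le h_0$, the bid $b_t^\alpha$ stays interior, $\alpha-1\ge1/(2L)$, and
$$f_{p_t}(b_t^\alpha)=\frac{F_t(b_t^\alpha)}{\alpha v_t-b_t^\alpha}\ge\frac{F_t(b_t^{\alpha^*})}{4L}.$$
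So (12) is $\gtrsim F_t(b_t^{\alpha^*})$ for such contexts. By Assumption 2.6, $H'\gtrsim1$ almost everywhere within $h_0$ of $\alpha^*$. Monotonicity and $|I|\le2L$ then give (2) on all of $I$, for some $h=L^{-C}\le1/L$. ∎

### C.2. Proof of Lemma 5.2

By Lemma 4.1(a), $\|k_t\|\lesssim1$ and $\|k_t'\|\lesssim F_t$. The Hessian of $\log(1-F_p(b))$ in $p$ is $O_L(1)$. Every term of (5) is $O_L(1)$, so only good rounds need proof.

In a good round, (★) gives $1-\hat q_t\ge\omega$. By (10),
$$\mathbb E[g_t\mid\mathcal G_t]=\gamma+q_t(b_t-v_t)-y_t\,\frac{q_t-\hat q_t}{1-\hat q_t}.$$
The fraction equals $1-e^{-r}$, where $r=\log(1-\hat q_t)-\log(1-q_t)$ and $|r|\le\log2$. By Taylor's theorem it equals
$$k_t(b_t)^\top(\hat p_t-p_t)+O_L(\|\hat p_t-p_t\|^2).$$
Apply (1) to each coordinate of $k_t$. It shows that replacing $k_t(b_t)$ by $k_t(b_t^\alpha)$ costs $O_L(\varepsilon_t+(\alpha_t-\alpha)^2)$. This proves (5).

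The vector $\chi_t^\alpha(x_t)=y_tk_t(b_t^\alpha)$ is a deterministic function of $x_t$, of size $O_L(1)$. Conditioning on $X$ and using the bias bound of Lemma 3.1 gives the first part of (6).

This vector is also $O_L(1)$-Lipschitz in $\alpha$. Since $\alpha_t$ is determined by earlier rounds,
$$|\mathbb E_{t-1}N_t(\alpha_t)|\le\big|\mathbb E_{t-1}[\chi_t^0(x_t)^\top(\hat p_t-p_t)]\big|+\int_0^{2L}\big|\mathbb E_{t-1}[\partial_\alpha\chi_t^\alpha(x_t)^\top(\hat p_t-p_t)]\big|\,d\alpha .$$
Apply Lemma 3.2 to the first term, and to the integrand at each fixed $\alpha$. This gives the second part. ∎

### C.3. Proof of Theorem 2.9

Write $R=R_T^{\rm RoS}$.

**Part (b).** Use (5) and (1) with $\alpha=\alpha_t$ and $\chi(b)=F_t(b)(b-v_t)$. Since $N_t(\alpha)^2\lesssim\varepsilon_t\lesssim1$, we get $e_t^2\lesssim\gamma^2+\mathbb E_{t-1}\varepsilon_t$. So Lemma 4.3 holds with $M\lesssim d\log T+T\gamma^2$.

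Now sum (5) with $\alpha=\alpha^*$ and take expectations. The left side becomes $\mathbb ED_{T+1}$. By Lemma 4.3 and (6), there is an absolute $C_1$ such that, for every $\gamma\in[0,1]$,
$$|V_T+\gamma T|\le L^{C_1}(d\log T+T\gamma^2).$$
Choose $\gamma=\min\{1,2L^{C_1}d\log T/T\}$. Then $M$ and $|V_T|$ are both $\lesssim d\log T$. By (3), (1) and Lemma 4.3,
$$R\le L\Big(\mathbb E\sum_t\ell_t(\alpha^*)+|V_T|\Big)\lesssim d\log T .$$
If $T\ge4L^{2C_1}d\log T$, then $L^{C_1}(d\log T+T\gamma^2)\le\gamma T$, and so $V_T\le0$.

**Part (a).** Let $M'=\sqrt T+d\log T$, let $\gamma\le1/L$, and put $\bar g_t=\gamma+\mathbb E_{t-1}[q_t(b_t-v_t)]$.

Consider the policy that follows the Slater policy with probability $\gamma L$ and the optimal policy otherwise. It has value at least $r^*-\gamma L$ and deficit at most $-\gamma$. Multiplying (11) at $\alpha=\alpha_t$ by $\lambda_t$ gives
$$r^*-\gamma L+\lambda_t\gamma\le\lambda_tU(\alpha_t)=\mathbb E_{t-1}[q_tv_t]-\lambda_t(\bar g_t-\gamma)+\lambda_t\mathbb E_{t-1}\ell_t(\alpha_t).$$
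By Proposition 4.2,
$$R\le\gamma LT-\mathbb E\sum_t\lambda_t\bar g_t+O_L(d\log T).$$
Equation (5) with $\alpha=\alpha_t$, together with (6), gives $\mathbb E\sum_t|\mathbb E_{t-1}g_t-\bar g_t|\lesssim M'$. For fixed $\lambda\in[1/L,2L]$, telescoping
$$(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2+2(\lambda_t-\lambda)g_t/\sqrt T+g_t^2/T$$
gives $\sum_t(\lambda-\lambda_t)g_t\lesssim\sqrt T$. Combining these bounds, there is an absolute $C_2$ with
$$R+\lambda(V_T+\gamma T)\le\gamma LT+L^{C_2}M'\qquad(1/L\le\lambda\le2L).\tag{13}$$
Choose $\gamma=\min\{1/L,L^{C_2}M'/T\}$. If $T<L^{C_2+1}M'$, the bounds on $R$ and $V_T$ are trivial. This case does not occur when $T\ge L^Cd\log T$ with $C$ large enough.

Otherwise $\gamma T=L^{C_2}M'$. By (3), $R\ge-\lambda^*V_T$, where $\lambda^*=1/(\alpha^*-1)\in[1/(L-1),L]$.

- Taking $\lambda=2L$ in (13) gives $(2L-\lambda^*)V_T\le-\gamma LT+L^{C_2}M'\le0$. Hence $V_T\le0$.
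- Taking $\lambda=1/L$ gives $(\lambda^*-1/L)|V_T|\lesssim M'$. Since $\lambda^*-1/L\ge L^{-2}$, we get $|V_T|\lesssim M'$.

Then (13) yields $R\lesssim M'$. ∎

## D. Proof of Theorem 2.10

In all instances, $v_{t,0}=0$ and $v_{t,1}$ is Bernoulli with mean $v_t$. We reveal $v_{t,1}$ after every round, which can only help the bidder. All constants in this appendix are absolute.

### D.1. Part (a)

The budget $B=T$ never binds, so it suffices to treat the unconstrained and RoS settings.

**Instances.** Let $k=d-1$, $\phi_\star=0$ and $\sigma=1/4$. We drop the market subscript from $F,f,\psi$. The context is $(\mathbf e_i+\mathbf e_d)/\sqrt2$, with $i$ uniform on $\{1,\dots,k\}$. Put
$$\theta_\star=\sqrt2\,(\vartheta_1,\dots,\vartheta_k,1/2),\qquad|\vartheta_i|\le c_0/\sqrt k,\qquad c_0\le0.1 .$$
Then $\|\theta_\star\|\le1$, and type $i$ has value $w_i=1/2+\vartheta_i$. We claim that its optimal bid $b_i^*$ is interior, and that $u_i=\psi(b_i^*)$ satisfies $\partial u_i/\partial\vartheta_i\ge c$.

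In the unconstrained setting, $\psi(0)=\sqrt{\pi/2}/4<0.4$. So $u_i=w_i$ and the claim holds.

For RoS, bidding $0$ has deficit at most $-1/5$. Let $\alpha_0=2\psi(1/2)$, which exceeds $3$. By continuity we can choose $c_1\le1$, and then $c_0$, so that the following holds for all $|w-1/2|\le c_0$. The bid $\beta(\alpha w)$ lies in $[1/4,3/4]$ for $|\alpha-\alpha_0|\le c_1$, it is below $w$ at $\alpha_0-c_1$, and it is above $w$ at $\alpha_0+c_1$.

Hence $|\alpha^*-\alpha_0|<c_1$, Assumptions 2.5 and 2.6 hold with an absolute $L$, and $u_i=\alpha^*w_i$. Differentiating $\sum_jF(b_j^*)(b_j^*-w_j)=0$ implicitly in $\vartheta_i$ gives
$$\sum_jK_j\frac{\partial u_j}{\partial\vartheta_i}=F(b_i^*),\qquad K_j=\frac{f(b_j^*)(u_j-w_j)}{\psi'(b_j^*)}\in[c,C].$$
Solve for $\partial\alpha^*/\partial\vartheta_i$ and put $\tau_i=K_iw_i/\sum_jK_jw_j\in(0,1]$. This yields
$$\frac{\partial u_i}{\partial\vartheta_i}=(1-\tau_i)\alpha^*+\tau_i\frac{F(b_i^*)}{K_i}\ge c ,$$
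which proves the claim.

**Reduction to estimation.** Write $\ell_t$ for $\ell_t(1)$ in the unconstrained setting and for $\ell_t(\alpha^*)$ in the RoS setting. On $[0,1]$ we have $f\ge c$ and $1\le\psi'\le C$. By (8), in a round of type $i$,
$$\ell_t\ge c(b_t-b_i^*)^2\ge c'(\psi(b_t)-u_i)^2 .$$

We use the van Trees inequality (Gill & Levit, 1995). Consider a smooth one-parameter model with Fisher information at most $\mathcal I$. Let the prior have a smooth density that vanishes at the ends of its interval and has Fisher information $\mathcal I_0$. Then every estimator of a smooth function $u(\vartheta)$ has Bayes squared error at least $(\mathbb Eu'(\vartheta))^2/(\mathcal I+\mathcal I_0)$.

Give the $\vartheta_i$ independent squared-cosine priors on their intervals, so that $\mathcal I_0\le Ck$. Given the other coordinates, the first $t-1$ rounds carry information at most $5t/k$ about $\vartheta_i$. So the Bayes expectation of $\sum_t\ell_t$ is at least
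$$\sum_{t\le T}\frac c{t/k+k}\ge c'd\log(1+T/d^2).$$
Finally, $\mathbb E\sum_t\ell_t$ equals $R_T^{\rm Unc}$ in the first setting. In the second, it is at most $\alpha^*\max\{R_T^{\rm RoS},V_T\}$ by (3). ∎

### D.2. Part (b)

**Instances.** Let $\sigma=1$ and $\phi_\star=\mathbf e_1$. The context is $\mathbf e_1$ or $\mathbf e_2$ with equal probability. Context $\mathbf e_1$ has value $3/4$. In instance $j\in\{0,1,2\}$, context $\mathbf e_2$ has value $w_j$. With $\epsilon=1/(20\sqrt T)$, set
$$w_0=\tfrac14,\qquad w_2=\tfrac14-\epsilon,\qquad w_1=\frac{\sqrt{w_0w_2}}{A},\qquad A=\sqrt{w_0w_2}+\sqrt{(1-w_0)(1-w_2)} .$$
Then $1-\epsilon^2\le A\le1$ and $w_2\le w_1\le1/4-\epsilon/4$.

Let $\pi^0$ bid $1$ on $\mathbf e_1$ and $0$ on $\mathbf e_2$. On $\mathbf e_1$ we have $\psi(1)=1+\sqrt{\pi/2}<2.3$, while $4v_t=3$. On $\mathbf e_2$ we have $\psi(0)=\sqrt{\pi/2}>1.25$, while $4v_t\le1$. By (8), $\pi^0$ is the policy with multiplier $4$ in all three instances, and
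$$\ell_t(4)\ge c\,|b_t-\pi^0(x_t)| .$$
The deficit of $\pi^0$ is $(1/4-w_j)/4\ge0$, so $\alpha^*\le4$. Bidding $0$ has deficit at most $-1/20$. Thus Assumptions 2.1–2.3 and 2.5 hold with an absolute $L$.

Let $N=\sum_t|b_t-\pi^0(x_t)|$. Let $\mathcal M$ be the largest regret or violation over the three instances, and write $\mathbb E^j$ for expectation in instance $j$.

**Upper bounds on $N$.** Let $r^0$ be the value of $\pi^0$. Then $U(4)\le3r^0$, so in each instance
$$c\,\mathbb E^jN\le\mathbb E^j\sum_t\ell_t(4)\le3T(r^0-r^*)+3R_T^{\rm RoS}+V_T .$$
In instance $0$, $\pi^0$ is feasible, so $\mathbb E^0N\le C\mathcal M$.

In instance $2$, lowering the bid on $\mathbf e_1$ to $1-2\epsilon$ reduces the deficit by at least $0.4\epsilon$. This makes the policy feasible and costs at most $C\epsilon$ in value. So $\mathbb E^2N\le C(\mathcal M+\sqrt T)$.

**Lower bound on $N$.** In instance $1$, $\pi^0$ has deficit at least $\epsilon/16$, and the deficit is $C$-Lipschitz in the bid. So $\mathbb E^1N\ge c\sqrt T-C\mathcal M$.

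**Interpolation.** The Bernoulli law with mean $w_1$ is $1/A$ times the geometric mean of the laws with means $w_0$ and $w_2$. The densities $P_j$ of the whole sample therefore satisfy
$$P_1\le A^{-T}\sqrt{P_0P_2}\le2\sqrt{P_0P_2}.$$
By Cauchy–Schwarz, $\mathbb E^1N\le2\sqrt{\mathbb E^0N\cdot\mathbb E^2N}$. Thus
$$c\sqrt T-C\mathcal M\le C\sqrt{\mathcal M(\mathcal M+\sqrt T)},$$
which forces $\mathcal M\ge c'\sqrt T$. ∎
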